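# Quantiles of Heterogeneous Coefficients under Arbitrary Cross-Sectional Dependence: A General Coverage Inequality for Half-Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on a quantile of $n$ unit-specific coefficients, estimated from $T$ independent periods, when dependence across units is unknown and unrestricted. The main result is a finite-sample inequality for *any* statistic of independent observations that changes by at most $\delta$ when one observation is added. The half-sample percentile interval, widened by $K\delta$ on each side, covers the sampling median of the half-sample median with probability at least $1-\alpha-CK^{-1/4}$, where $C$ is an absolute constant. No linear approximation, limit distribution, or restriction on dimension is needed. A second inequality gives finite-sample tests for the mean of such a statistic.

We apply both to first-step estimators with bounded influence functions and exponentially bounded remainders, including smooth GMM with bounded moment functions, in the range $T^{1/2}\ll n\ll T^{3/2}/\log^4T$. If the coefficients are drawn from Lipschitz densities with positive average at the quantile, independently of one another and of the influence contributions, the percentile interval has asymptotically exact coverage for the realized quantile under every dependence structure. If the coefficients are deterministic and satisfy local count and balance conditions, a second interval is valid under every dependence structure. Its length attains the minimax rate $\min\{D^{1/2}n^{-1/2}T^{-1/4},T^{-1/2}\}$ without knowledge of the dependence index $D$.

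## 1 Introduction

How precisely can we learn a quantile of unit-specific effects when the units share their shocks? Suppose a retailer estimates the price response of each of its stores from weekly sales. Weather, competitors' promotions, and supply disruptions affect many stores at once, in patterns the retailer does not know. With more stores than weeks, even the covariance matrix of these shocks is out of reach.

Galvao, Hounyo and Lin (2026), henceforth GHL, develop inference for the quantile $q_n$ of the coefficients of $n$ observed units. About $n/\sqrt T$ coefficients lie within one standard error of $q_n$. Their estimation errors average out, which yields the rate $n^{-1/2}T^{-1/4}$. GHL obtain a normal limit around a deterministic center, and transfer it to $q_n$ under a local balance condition.

The averaging requires independence across units, and GHL note that lender or geographic shocks may violate it in their application. Under general dependence, the convergence rate is unknown and the limit need not be normal. The estimator is also nonlinear at the scale of the first-step errors, so it has no general linear representation over periods on which to base a clustered standard error.

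We resample whole periods and prove coverage without showing that resampling reproduces the sampling distribution. We make four main contributions.

First, we prove a coverage inequality for half-sampling (Theorem 1). Take any statistic of independent observations, recompute it on random halves of the sample, and use the median of these values as the point estimate. The percentile interval covers the sampling median of this estimate at essentially its nominal level, once it is widened by a large multiple of the greatest effect of one observation. This holds in finite samples, on arbitrary sample spaces, and however nonlinear the statistic is. For such statistics, substantial undercoverage of a parameter can therefore come only from median bias. The result is a counterpart, for coverage, of the Efron–Stein theorem that the jackknife variance is conservative in expectation.

Second, we give a finite-sample test for the *mean* of the same class of statistics (Theorem 2). Means matter here because the mean of an empirical distribution function depends only on the marginal laws of the units.

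Third, we apply Theorem 1 to the panel quantile (Theorem 3). Under a first-step condition, the percentile interval covers a deterministic center for every coefficient array, every dependence structure, and every $n$. For independently drawn coefficients, under the density and growth conditions of Section 4, it covers $q_n$ itself with asymptotically exact probability. Random arrays need not be locally balanced, so this case lies outside GHL's normal theory for $q_n$ even when units are independent.

Finally, we remove cross-sectional independence from inference under GHL's own count and balance conditions (Theorem 4). When $T^{1/2}\ll n\ll T^{3/2}/\log^4T$, our interval has GHL's rate under independence and lengthens automatically as dependence grows. A matching lower bound shows that knowing the dependence would not improve the worst-case rate (Proposition 1).

The paper draws on several literatures. Half-sampling is exact for certain estimators under symmetry (Hartigan, 1969) and is consistent for regular statistics (Wu, 1990). General subsampling uses a convergence rate and a limit law (Politis and Romano, 1994). Austern and Syrgkanis (2020) study the bootstrap beyond asymptotic normality under stability conditions that also restrict higher derivatives. Paul and Kuchibhotla (2026) bound the coverage of resampling intervals in terms of how far the resampling probability transform is from uniform. Theorem 1 controls the tails of that transform even when it is far from uniform.

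The HulC of Kuchibhotla, Balakrishnan and Wasserman (2024) also covers the median of an estimator, and it needs no stability. It splits the data into about $\log_2(2/\alpha)$ disjoint batches and is wider than the Wald interval in regular problems. The half-sample interval is asymptotically the Wald interval in those problems. Maurer and Pontil (2018) give empirical bounds for the mean of a nonlinear statistic under restrictions on second differences, which Theorem 2 does not need.

For panels, resampling periods to preserve cross-sectional dependence is familiar from Fama and French (2010). Arlot, Blanchard and Roquain (2010) and Chernozhukov, Chetverikov and Kato (2013) justify resampling for norms and maxima of high-dimensional means. Claggett, Xie and Tian (2014) study ordered parameters of independent studies. Chiang, Galvao and Wei (2026) allow common shocks in panel quantile regression, where the target is a common slope.

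Our proofs adapt known tools from probability. Gaussian smoothing makes the probit transform of a probability Lipschitz (Bakry and Ledoux, 1996), a fact also used in randomized smoothing (Cohen, Rosenfeld and Kolter, 2019). Its discrete form is the level-one inequality for functions with small influences (Khot, Kindler, Mossel and O'Donnell, 2007). Soloff, Barber and Willett (2024) prove a related stability bound for bagging. We combine the level-one inequality with a leave-one-out version of Bobkov's (1997) isoperimetric inequality, proved by his induction. Theorem 2 rests on a subsampling version of reverse hypercontractivity (Borell, 1982; Mossel, Oleszkiewicz and Sen, 2013).

Section 2 describes the model. Section 3 states the two general inequalities. Sections 4 and 5 develop the panel intervals, and Section 6 concludes. Appendix A verifies the first-step condition for GMM. Appendices B–D contain the proofs.

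## 2 Model, estimation, and targets

### 2.1 Model and target

We observe $Z_t=(Z_{1t},\ldots,Z_{nt})$ for $t=1,\ldots,T$. Unit $i$ has a scalar coefficient $\theta_i$. For a fixed $\tau\in(0,1)$, the target is the observed-population quantile
$$
q_n=\theta_{(k)},\qquad k=\lceil n\tau\rceil ,
$$
where $v_{(k)}$ is the $k$th smallest coordinate of a vector $v$. The coefficients are deterministic except where Assumption 2 is imposed.

**Example 1.** Let $Z_{it}=\theta_i+\lambda_i^\top F_t+\varepsilon_{it}$, with bounded, centered shocks, and estimate $\theta_i$ by a sample mean. In the extreme case $\lambda_i=1$ and $\varepsilon_{it}=0$, all estimates have the same error, of order $T^{-1/2}$. Every translation-equivariant quantile estimator inherits this error, so an interval of length $n^{-1/2}T^{-1/4}\ll T^{-1/2}$ around it has vanishing coverage. Weak factors and clusters give intermediate cases.

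### 2.2 Subsample estimation

Let $S\subseteq\{1,\ldots,T\}$ contain each period with probability $p$, independently across periods and of the data. We use $p=1/2$ and $p=2/3$. Write $P^*$ and $E^*$ for probability and expectation over $S$ given the data, and put
$$
\|A_S\|_*=(E^*|A_S|^6)^{1/6}.
$$
Unstarred $P$ and $E$ average over all sources of randomness.

Let $\widehat\theta_{i,S}$ be the estimate of $\theta_i$ from the periods in $S$. If $S$ is empty, use the full-sample estimate. The same $S$ is used for every unit. Let $\widehat s_i=\widehat\sigma_i/\sqrt T$ be the full-sample standard error. Throughout, $c$ and $C$ are positive constants that do not depend on $i$, $n$, or $T$.

**Assumption 1 (First step).** The vectors $Z_1,\ldots,Z_T$ are independent. For $p\in\{1/2,2/3\}$,
$$
\widehat\theta_{i,S}=y_{i,S}+R_{i,S},\qquad y_{i,S}=\theta_i+\frac1{pT}\sum_{t\in S}\psi_{it}. \tag{1}
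$$
Here $\psi_{it}$ is a function of $Z_{it}$ with $E\psi_{it}=0$ and $|\psi_{it}|\le C$, and $P(T|R_{i,S}|>u)\le Ce^{-cu}$ for all $u>0$. With $\sigma_i^2=T^{-1}\sum_tE\psi_{it}^2$, we have $c\le\sigma_i,\widehat\sigma_i\le C$ and $E|\widehat\sigma_i-\sigma_i|\le CT^{-1/2}$.

Assumption 1 does not restrict dependence across units within a period. Its tail conditions are stronger than GHL's high-level moment conditions, but they hold for GHL's class of smooth GMM estimators (Appendix A). Independence over periods is also used in GHL's main theorems.

Write $s_i=\sigma_i/\sqrt T$ and
$$
r_n=n^{-1/2}T^{-1/4},\qquad \Delta=\frac{\log^2(nT)}{T}.
$$
Some results use the growth condition
$$
T^{1/2}\ll n\ll T^{3/2}/\log^4T, \tag{2}
$$
under which $\Delta\ll r_n\ll T^{-1/2}$. Apart from the logarithm, this is the range of GHL's Theorem 1. Limits are taken as $T\to\infty$ along arbitrary sequences of models that satisfy the assumptions with fixed constants. The conclusions are therefore uniform over dependence structures.

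## 3 Two inequalities for subsampling

This section does not use the panel structure. Let $X_1,\ldots,X_T$ be independent random elements of arbitrary measurable spaces. They need not be identically distributed. A *statistic* is a family of real measurable functions $f_S=f_S((X_t)_{t\in S})$, one for each subset $S$. For $\delta>0$, call it *$\delta$-stable* if
$$
|f_{S\cup\{t\}}-f_S|\le\delta\quad\text{for all }S,\text{ all }t,\text{ and all values of the data}.
$$

### 3.1 Percentile intervals

Let $p=1/2$, and let $Q(\beta)=\inf\{x:P^*(f_S\le x)\ge\beta\}$ be the half-sample quantile function. The half-sample median $Q(1/2)$ serves as the point estimate.

**Theorem 1 (Coverage of half-sampling).** *There is an absolute constant $C_0$ with the following property. Let $f$ be $\delta$-stable, and let $\mu$ be any median of $Q(1/2)$. For every $T$, every $K\ge1$, and every $\beta\in(0,1/2)$,*
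$$
P\{Q(\beta)>\mu+K\delta\}\le\beta+C_0K^{-1/4},\qquad
P\{Q(1-\beta)<\mu-K\delta\}\le\beta+C_0K^{-1/4}.
$$
*In particular, $[Q(\alpha/2)-K\delta,\ Q(1-\alpha/2)+K\delta]$ contains $\mu$ with probability at least $1-\alpha-2C_0K^{-1/4}$.*

Consider a functional of $(2/T)\sum_{t\in S}X_t$ that is Lipschitz in the supremum norm. If the coordinates of $X_t$ are bounded, then $\delta=O(1/T)$ in any dimension. Order statistics are one example. Another is the optimal value of an empirical criterion over a uniformly bounded class of arbitrary complexity. Whenever the interval is much longer than $1/T$, we can let $K$ grow slowly, so that both the widening and the error term are negligible.

The proof has two parts. After slight smoothing, the probit transform of $P^*(f_S\le x)$ has squared leave-one-out changes that sum to at most about one, for every data set. Any function with that property and small individual changes is at least as concentrated about its median as a standard normal variable, up to a small error. Both parts have the sharp constant, so the nominal level is preserved.

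**Remark 1.** The leading term $\beta$ cannot be reduced. Take $f_S=(2/T)\sum_{t\in S}X_t$ with i.i.d. random signs $X_t$. Given the data, $f_S$ is approximately $N(\bar X,1/T)$, and both probabilities tend to $\beta$ when $K=o(\sqrt T)$.

The widening cannot be omitted either. Take $f_S=\sum_{t\in S}X_t$ with $X_t\sim\mathrm{Bernoulli}(2/T)$. Then $Q(1/2)=\lfloor\sum_tX_t/2\rfloor$, so $\mu\ge1$ for large $T$. With probability tending to $e^{-2}$, however, every half-sample quantile is zero.

### 3.2 Tests for a mean

A mean can be driven by rare outcomes that percentiles ignore. The next result shows that a sixth subsample moment detects them. Write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

**Theorem 2 (A self-normalized bound for the mean).** *Let $0<p\le2/3$, and let $f$ be $\delta$-stable with $Ef_S\ge0$. For every $T$ and every $\beta\in(0,1)$,*
$$
P\big\{\|(f_S)_+\|_*+27\delta\le\beta^2E^*(f_S)_-\big\}\le\beta .
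$$

Applied to $f_S-x$, this is a finite-sample test of $Ef_S\ge x$. It uses only the subsample distribution and $\delta$, and it requires no prior information about the scale of the fluctuations of $f_S$.

## 4 Percentile inference for the quantile

Let $p=1/2$. On each half-sample, compute $\widehat q_S$, the $k$th smallest of $\widehat\theta_{1,S},\ldots,\widehat\theta_{n,S}$. Let $\widehat Q$ be its quantile function under $P^*$, and define
$$
I_{\mathrm H}=[\widehat Q(\alpha/2)-\Delta,\ \widehat Q(1-\alpha/2)+\Delta].
$$
The construction needs no standard errors, density estimate, or model of dependence. Its deterministic center $\mu_n$ is any median of the half-sample median of the linearized statistic $(y_S)_{(k)}$ from (1).

To pass from a center to $q_n$, we consider coefficients that were generated at random. The target remains the quantile of the realized coefficients.

**Assumption 2 (Independently drawn coefficients).** The $\theta_i$ are independent of one another and of the array $(\psi_{it})$. Each has a density $\pi_i$ that is bounded by $C$ and $C$-Lipschitz. At a point $q$ with $n^{-1}\sum_iP(\theta_i\le q)=\tau$, the average density $\bar\pi=n^{-1}\sum_i\pi_i(q)$ is at least $c$.

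Under Assumption 2, Assumption 1 is understood conditionally on the coefficients. Because the densities may differ across units, the distribution of a coefficient may vary with the unit's variance, cluster, or factor loadings. Put
$$
w_i=\frac{\pi_i(q)}{n\bar\pi},\qquad \omega_n^2=\operatorname{Var}\Big(\frac1T\sum_t\sum_iw_i\psi_{it}\Big).
$$

**Theorem 3 (Percentile inference under arbitrary dependence).** *Suppose Assumption 1 holds.*

*(i) For any deterministic coefficient arrays and any $n=n(T)$, we have $\liminf P(\mu_n\in I_{\mathrm H})\ge1-\alpha$.*

*(ii) If Assumption 2 and (2) hold, then $I_{\mathrm H}$ misses $q_n$ on each side with probability tending to $\alpha/2$. Hence $P(q_n\in I_{\mathrm H})\to1-\alpha$. Moreover, $|I_{\mathrm H}|=O_p(r_n+\omega_n)$.*

Part (i) permits ties, gaps, and clumps in the array. Part (ii) averages over arrays, so it does not conflict with GHL's impossibility result for fixed arrays. Its proof does not require a normal limit. Instead, $q_n$ becomes asymptotically exchangeable with the half-sample estimates.

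**Example 1 (continued).** A strong factor whose loadings have a nonzero weighted mean gives $\omega_n\asymp T^{-1/2}$. Independent clusters of size at most $D$ give $\omega_n^2\le CD/(nT)$. For independently drawn coefficients, clusters of up to order $\sqrt T$ units therefore leave the rate $r_n$ unchanged.

## 5 Adaptive inference for deterministic coefficients

### 5.1 Conditions and the interval

GHL's deterministic center is
$$
\tilde q_n=H_n^{-1}(\tau),\qquad H_n(x)=\frac1n\sum_i\Phi\Big(\frac{x-\theta_i}{\sqrt2s_i}\Big).
$$
Unlike $\mu_n$, it does not depend on the joint law of the units. The next two assumptions are GHL's conditions on the array.

**Assumption 3 (Local counts).** We have $n/\sqrt T\to\infty$. Each of $[q_n-T^{-1/2},q_n)$ and $(q_n,q_n+T^{-1/2}]$ contains at least $cn/\sqrt T$ coefficients. For $x\ge T^{-1/2}$, at most $Cnx$ coefficients lie within distance $x$ of $q_n$.

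**Assumption 4 (Local balance).** $|H_n(q_n)-\tau|=o(r_n)$.

Let $p=2/3$ and define
$$
\widehat F_S(x)=\frac1n\sum_i\Phi\Big(\frac{\sqrt2\,(x-\widehat\theta_{i,S})}{\widehat s_i}\Big).
$$
Subsample estimation contributes variance $3s_i^2/2$, and smoothing contributes $s_i^2/2$. The mean of $\widehat F_S(x)$ is therefore close to $H_n(x)$.

Put $\beta=\alpha/2$. Reject $x$ as too small if
$$
\|(\widehat F_S(x)-\tau)_+\|_*\le\beta^2\big\{E^*(\widehat F_S(x)-\tau)_--\Delta-r_n\big\}. \tag{3}
$$
Reject $x$ as too large if (3) holds with the positive and negative parts interchanged. Let $I_{\mathrm A}$ be the set of values rejected in neither direction. Since $\widehat F_S$ is increasing, $I_{\mathrm A}$ is an interval. It contains the root of $E^*\widehat F_S(x)=\tau$.

### 5.2 Coverage and adaptation

To describe the length of $I_{\mathrm A}$, say that the panel has *dependence index at most $D$*, where $D\ge1$, if
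$$
E\prod_i\varphi_i(\psi_{it})\le\prod_i\{E\varphi_i(\psi_{it})^D\}^{1/D} \tag{4}
$$
for every $t$ and all nonnegative measurable $\varphi_i$. This covers the usual models:

- Independent units have $D=1$.
- If the units split into $D$ classes, each consisting of mutually independent units, Hölder's inequality gives (4). This includes clusters of size at most $D$ and dependency graphs of degree less than $D$.
- If the $\psi_{it}$ are coordinatewise functions of a Gaussian vector, (4) holds when $D$ bounds the largest eigenvalue of its correlation matrix (Chen, Dafnis and Paouris, 2015).
- Every panel satisfies (4) with $D=n$.

The index may grow with the sample. Define
$$
\rho_n(D)=\min\{\sqrt D\,r_n,\ T^{-1/2}\}.
$$

**Theorem 4 (Adaptive inference).** *Suppose Assumptions 1 and 3 hold.*

*(i) We have $\liminf P(\tilde q_n\in I_{\mathrm A})\ge1-\alpha$. If Assumption 4 also holds, then $\liminf P(q_n\in I_{\mathrm A})\ge1-\alpha$.*

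*(ii) If (2) holds and the dependence index is at most $D$, then $|I_{\mathrm A}|=O_p\{\rho_n(D)\}$.*

Coverage requires neither a bound on dependence nor an upper bound on $n$. The interval does not use $D$. The next result shows that knowing $D$ would not improve its rate.

**Proposition 1 (Lower bound on length).** *Let $\alpha<1/2$ and $n/\sqrt T\to\infty$, and let $D\ge1$ be any sequence. There are constants $a,\eta>0$ and two sequences of models that satisfy Assumptions 1, 3 and 4 and have the same joint error law, with dependence index at most $D$, such that the following holds. Any interval $I$ with asymptotic coverage of $q_n$ at least $1-\alpha$ under both sequences satisfies $\liminf P\{|I|\ge a\rho_n(D)\}\ge\eta$ under the first.*

With $D=1$, Proposition 1 also shows that GHL's rate is minimax under local balance.

**Practical guidance.** The choice of interval depends on what is assumed about the coefficients. When they can be viewed as independent draws, $I_{\mathrm H}$ has asymptotically exact coverage. When a deterministic design supports local balance, $I_{\mathrm A}$ is valid even if the units near the quantile are exactly those that share a shock. The optimality of $I_{\mathrm A}$ concerns its rate only: its threshold comes from Markov's inequality and is conservative. We have not optimized the constants or examined small-sample performance.

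## 6 Conclusion

For a stable statistic of independent observations, the slightly widened half-sample percentile interval covers the median of the corresponding point estimate, whether or not resampling is consistent. A companion inequality gives tests for the mean. These results allow inference on quantiles of heterogeneous coefficients with no model of cross-sectional dependence. Under the stated first-step and growth conditions, coverage is asymptotically exact for independently drawn coefficients, and length adapts at the minimax rate for locally balanced arrays. Independence over periods is maintained throughout.

## Appendix A. First-Step Conditions for GMM

Suppose the period vectors are independent and each unit satisfies the within-unit conditions of GHL's Proposition 3. These are i.i.d. observations, a compact parameter space, uniform interior identification, bounded moment functions with three bounded derivatives, and uniform eigenvalue and variance bounds. Their proof treats one unit at a time and does not use independence across units. It gives bounded $\psi_{it}$ and the required properties of $\widehat\sigma_i$.

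For a sample of size $N$, the same proof bounds the linearization remainder by
$$
C\{\|\bar g'-E\bar g'\|\,\|\bar g\|+\|\bar g\|^2\}
$$
outside an event of probability $Ce^{-cN}$, and by a constant everywhere. Here $\bar g$ and $\bar g'$ are the sample moment and sample Jacobian at the true parameter. By Hoeffding's inequality, $N$ times this remainder has a uniformly exponential tail.

Apply this with $N=|S|$. Replacing $|S|^{-1}$ by $(pT)^{-1}$ in the linear term adds the product of $1-|S|/(pT)$ and $|S|^{-1}\sum_{t\in S}\psi_{it}$. On $\{|S|\ge T/4\}$, both factors are sub-Gaussian at scale $T^{-1/2}$. The complementary event has probability at most $e^{-cT}$, and the remainder is bounded there. Hence $P(T|R_{i,S}|>u)\le Ce^{-cu}$. The same argument covers sample means with bounded errors.

## Appendix B. Proofs for the Main Theorems

Let $\phi$ be the standard normal density, and put $J(u)=\phi(\Phi^{-1}(u))$. This function is concave, vanishes at $0$ and $1$, and satisfies $J''=-1/J$ and $(\Phi^{-1})'=1/J$. Concavity gives
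$$
J(u)\ge\sqrt{2/\pi}\,\min(u,1-u),\qquad
J(v)\ge(1-\epsilon)J(u)\ \text{ if }|v-u|\le\epsilon\min(u,1-u), \tag{B.1}
$$
for $0\le\epsilon<1$. In the panel proofs, write $m=n/\sqrt T$, so that $nr_n=\sqrt m$.

### B.1 Proof of Theorem 1

We prove that $P\{P^*(f_S\le\mu)\ge1/2\}\ge1/2$ implies
$$
P\{P^*(f_S\le\mu+K\delta)\le\beta\}\le\beta+C_0K^{-1/4}. \tag{B.2}
$$
Since $\mu$ is a median of $Q(1/2)$, the hypothesis holds for both $(f,\mu)$ and $(-f,-\mu)$. These two applications give the two assertions.

All constants in this proof are absolute. Put $\eta=K^{-1/3}$. By enlarging $C_0$, we may assume $\eta\le1/4$.

*Step 1: bound the leave-one-out changes of a smoothed probability.* Let $h$ equal $1-\eta$ on $(-\infty,\mu]$, equal $\eta$ on $[\mu+K\delta,\infty)$, and be linear in between. Define
$$
u=E^*h(f_S),\qquad u_t=E^*[h(f_S)\mid t\notin S].
$$
Both lie in $[\eta,1-\eta]$, and $u_t$ does not depend on $X_t$.

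Fix the data, and let $\epsilon_t=2\cdot\mathbf 1\{t\in S\}-1$. Then
$$
a_t:=u-u_t=E^*[h(f_S)\epsilon_t],\qquad |a_t|\le\frac1{2K}.
$$
Let $v^2=\sum_ta_t^2$. Suppose $v>J(u)$, and put $L=\sum_ta_t\epsilon_t/v$.

The mean central limit theorem (Goldstein, 2010) states that the $1$-Wasserstein distance from a unit-variance sum of independent centered variables to $\mathcal N\sim N(0,1)$ is at most the sum of their third absolute moments. For $L$, this sum is at most $1/(2Kv)$. Since $0\le h\le1$, for every $z$,
$$
v=E^*[h(f_S)L]\le zu+E^*(L-z)_+\le zu+E(\mathcal N-z)_++\frac1{2Kv}.
$$
At $z=\Phi^{-1}(1-u)$, the first two terms on the right sum to $J(u)$. By (B.1),
$$
v\le J(u)\Big\{1+\frac1{2KJ(u)^2}\Big\}\le(1+\eta)J(u).
$$
The final bound also holds when $v\le J(u)$.

Put $G=\Phi^{-1}(u)$ and $G_t=\Phi^{-1}(u_t)$. Because $|a_t|\le\eta^3/2\le\eta^2\min(u,1-u)$, (B.1) gives $|G-G_t|\le|a_t|/\{(1-\eta^2)J(u)\}$. Thus, for every data set,
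$$
\sum_t(G-G_t)^2\le(1-\eta)^{-2},\qquad \max_t|G-G_t|\le\eta^2. \tag{B.3}
$$

*Step 2: derive a differential inequality for the smoothed law of $G$.* Let $\Lambda(x)=1/(1+e^{-x})$. For real $r$, set
$$
g=\Lambda\{(r-G)/\eta\},\qquad g_t=\Lambda\{(r-G_t)/\eta\},\qquad F(r)=Eg .
$$
We have $\Lambda'=\Lambda(1-\Lambda)$ and $|(\log\Lambda')'|\le1$. Hence (B.3) gives
$$
|g-g_t|\le e^\eta g(1-g)\frac{|G-G_t|}{\eta}\le\eta e^\eta\min(g,1-g).
$$
Apply Lemma D.1 with $\epsilon=\eta e^\eta$. Using $\sqrt{a^2+b^2}\le a+b$ for $a,b\ge0$, together with $F'(r)=E[g(1-g)]/\eta$, we obtain
$$
J(F(r))\le EJ(g)+\kappa F'(r),\qquad \kappa=\frac{e^\eta}{(1-\eta)(1-\eta e^\eta)}\in[1,1+C\eta]. \tag{B.4}
$$
The first term is small after integration:
$$
\int EJ(g)\,dr=\eta\int J(\Lambda(x))\,dx\le C\eta .
$$

*Step 3: integrate from the median.* Put $a=\eta\log(1/\eta)$, so that $\Lambda(-a/\eta)\le\eta$. The hypothesis gives $P(G\ge0)\ge1/2$. Therefore $F(-a)\le1/2+\eta\le3/4$.

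Fix $r<-a$ and write $\gamma=F(r)$. On $[r,-a]$, we have $J(F)\ge\min\{J(\gamma),J(3/4)\}\ge J(\gamma)/2$. Dividing (B.4) by $J(F)$ and integrating gives
$$
-a-r\le\frac{C\eta}{J(\gamma)}+\kappa\{\Phi^{-1}(1/2+\eta)-\Phi^{-1}(\gamma)\}.
$$
Consequently, $(r+a)/\kappa\ge\Phi^{-1}(\gamma)-C\eta/J(\gamma)$. Since $\gamma\le3/4$, we have $\phi\le2J(\gamma)$ on $(-\infty,\Phi^{-1}(\gamma)]$. Applying $\Phi$ therefore yields $\Phi\{(r+a)/\kappa\}\ge\gamma-C\eta$. Because $\sup_x|\Phi(x/\kappa)-\Phi(x)|\le C\eta$, it follows that
$$
F(r)\le\Phi(r+a)+C\eta\qquad\text{for }r<-a. \tag{B.5}
$$

*Step 4: prove (B.2).* On the event in (B.2), $G\le z:=\Phi^{-1}(\beta+\eta)$. If $z<-2a$, then (B.5) gives
$$
P(G\le z)\le F(z+a)+\eta\le\Phi(z+2a)+C\eta\le\beta+Ca .
$$
If $z\ge-2a$, then $1/2\le\beta+\eta+a$. In that case the hypothesis and $\beta<1/2$ already bound the probability in (B.2) by $1/2$. Finally, $a\le CK^{-1/4}$. $\square$

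### B.2 Proof of Theorem 2

Let $W_S=(f_S)_++27\delta$. Stability gives $W_{S\cup\{t\}}\le(28/27)W_S$. Lemma D.2 therefore yields $E\|W_S\|_*^{-1}\le1/EW_S$.

Since $Ef_S\ge0$, we also have $E(f_S)_-\le E(f_S)_+\le EW_S$. By the Cauchy–Schwarz inequality,
$$
E\Big[\Big\{\frac{E^*(f_S)_-}{\|W_S\|_*}\Big\}^{1/2}\Big]\le\big\{E(f_S)_-\cdot E\|W_S\|_*^{-1}\big\}^{1/2}\le1 .
$$
Finally, $\|W_S\|_*\le\|(f_S)_+\|_*+27\delta$. On the event in the theorem, the square root on the left is thus at least $1/\beta$. Markov's inequality completes the proof. $\square$

### B.3 Proof of Theorem 3

We obtain part (i) from Theorem 1. For part (ii), we show that $q_n$ has an asymptotically uniform rank among any fixed number of half-sample estimates.

*Step 1: prove part (i).* Order statistics are $1$-Lipschitz in the supremum norm. Hence $f_S=(y_S)_{(k)}$ is $\delta$-stable as a function of the period vectors, with $\delta=2C/T$. Let $Q$ be its half-sample quantile function. By a union bound,
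$$
P(|\widehat q_S-f_S|>\Delta/2)\le Cne^{-cT\Delta/2}=:\varepsilon^2\to0. \tag{B.6}
$$
With probability at least $1-\varepsilon$, the corresponding $P^*$-probability is at most $\varepsilon$. On that event,
$$
I_{\mathrm H}\supseteq[Q(\alpha/2+\varepsilon)-\Delta/2,\ Q(1-\alpha/2-\varepsilon)+\Delta/2].
$$
Now apply Theorem 1 with $K=\Delta/(2\delta)\to\infty$.

*Step 2: find the joint limit of the target and $B$ replicates.* Fix $B$ and draw independent half-samples $S_1,\ldots,S_B$. Put $S_0=\varnothing$. For $b=0,\ldots,B$, define
$$
\epsilon_{bt}=2\cdot\mathbf 1\{t\in S_b\}-1,\qquad e_i^b=\frac1T\sum_t\epsilon_{bt}\psi_{it},\qquad \bar e^b=\sum_iw_ie_i^b,
$$
$$
V_i^b=(e_i^b-\bar e^b)-(e_i^0-\bar e^0),\qquad d_{ab}=\frac{\sqrt T}{\bar\pi}\sum_iw_i|V_i^a-V_i^b| .
$$
Then $y_{S_b}=\theta+e^b-e^0$, so $f_{S_0}=q_n$ and
$$
f_{S_b}=\bar e^b-\bar e^0+(\theta+V^b)_{(k)} .
$$

Let $\varsigma=\max(r_n,\omega_n)$ and $\zeta_b=\bar e^b/\varsigma$. The pair $(\zeta,d)$ is tight. From any subsequence, extract one along which $(\zeta,d)\Rightarrow(\zeta^\infty,d^\infty)$, $r_n/\varsigma\to\lambda$, and $\omega_n/\varsigma$ converges.

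The vectors $V^b$ are independent of $\theta$ and have weighted mean zero. They also satisfy $n^{-1}\sum_i(V_i^b)^2=O_p(1/T)$ and, by Hoeffding's inequality, $\max_i|V_i^b|=O_p(\sqrt{\log n/T})$. Apply Lemma D.3 conditionally on the influence contributions and the half-samples. This gives
$$
\big((f_{S_a}-f_{S_b})/\varsigma\big)_{a,b}\Rightarrow\big(\zeta_a^\infty-\zeta_b^\infty+\lambda(\Gamma_a-\Gamma_b)\big)_{a,b}. \tag{B.7}
$$
Given $(\zeta^\infty,d^\infty)$, the vector $\Gamma$ is centered Gaussian with $\operatorname{Var}(\Gamma_a-\Gamma_b)=d_{ab}^\infty$.

*Step 3: show that the limit is exchangeable.* A mixed moment of $(\zeta,d)$ with $l$ factors from $d$ equals $\bar\pi^{-l}$ times a weighted average, over units $i_1,\ldots,i_l$, of terms $E\varphi(\Xi_0,\ldots,\Xi_B)$. Here $\varphi$ is a fixed continuous function of polynomial growth, and
$$
\Xi_b=\big(\zeta_b,\ \sqrt T(e_{i_1}^b-\bar e^b),\ldots,\sqrt T(e_{i_l}^b-\bar e^b)\big).
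$$
The vector $(\Xi_b)_b$ has fixed dimension and bounded covariance. It is a sum over $t$ of independent centered vectors, each of norm at most $C/(Tr_n)\to0$. Since $E\epsilon_{at}\epsilon_{bt}=\mathbf 1\{a=b\}$, including when an index is zero, its blocks are uncorrelated and have equal covariance matrices.

Bernstein's inequality gives uniformly bounded exponential moments. The Lindeberg theorem then shows that replacing the blocks by i.i.d. Gaussian vectors with the same covariance changes $E\varphi$ by $o(1)$. This holds along every sequence of choices of $i_1,\ldots,i_l$, and hence uniformly over them.

All mixed moments of $(\zeta^\infty,d^\infty)$ are therefore invariant under permutations of $\{0,\ldots,B\}$. By Jensen's inequality, $d$ also has bounded exponential moments, so the moments determine the law. Thus the limit in (B.7) is exchangeable.

*Step 4: exclude ties.* Let $a\ne b$. If $\omega_n/\varsigma$ has a positive limit, then $\zeta_a^\infty-\zeta_b^\infty$ is a nondegenerate normal variable. Adding a conditionally centered normal variable, possibly degenerate, creates no atom at zero.

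Otherwise $\lambda=1$ and $\sqrt T\bar e^b\to_p0$ for every $b$. For $x>0$, Markov's inequality and the central limit theorem give
$$
P\Big\{\sum_iw_i\sqrt T|e_i^a-e_i^b|\le x\Big\}\le2\max_iP\{\sqrt T|e_i^a-e_i^b|\le2x\}\le Cx+o(1).
$$
Hence $d_{ab}^\infty>0$ almost surely, and again there is no atom at zero.

*Step 5: prove part (ii).* Steps 3 and 4 show that each index is the unique maximizer in the limit with probability $1/(B+1)$. By (B.6) and $\Delta=o(\varsigma)$,
$$
E\big[\{P^*(\widehat q_S\le q_n+\Delta)\}^B\big]=P\Big(\max_{1\le b\le B}\widehat q_{S_b}\le q_n+\Delta\Big)\to\frac1{B+1}.
$$
This limit does not depend on the subsequence and holds for every $B$. Therefore $P^*(\widehat q_S\le q_n+\Delta)$ converges to the uniform law on $[0,1]$. The same argument applies to $P^*(\widehat q_S<q_n-\Delta)$.

The interval lies above $q_n$ exactly when the first probability is below $\alpha/2$. It lies below $q_n$ exactly when the second is at least $1-\alpha/2$. This proves the coverage statement. Finally, (B.6) and (B.7) give $\widehat q_S-q_n=O_p(\varsigma)$, and Markov's inequality transfers this bound to its conditional quantiles. $\square$

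### B.4 Proof of Theorem 4

We approximate $\widehat F_S$ by a stable statistic and apply Theorem 2. The dependence index enters only in the length bound.

We use two deterministic facts from GHL (Proposition 1 and Lemma SB.1), which require only Assumption 3 and $c\le\sigma_i\le C$. There is a constant $K_0$ with $|\tilde q_n-q_n|\le K_0T^{-1/2}$. Moreover, $H_n'\ge c$ on
$$
\mathcal X=\{x:|x-q_n|\le(K_0+1)T^{-1/2}\}.
$$
For a given $x$, put $u_i=\sqrt T(x-\theta_i)$. Summing the count bound over dyadic shells gives $\sum_ie^{-cu_i^2}\le Cm$ for $x\in\mathcal X$.

*Step 1: construct a stable approximation.* Let $\widehat g_i$ be the $i$th summand of $\widehat F_S(x)$. For any $x$ and any unit with $|u_i|\ge1$, Hoeffding's inequality and Assumption 1 give
$$
E\|\widehat g_i-\mathbf 1\{u_i>0\}\|_*\le Ce^{-cu_i^2}+Ce^{-c\sqrt T}. \tag{B.8}
$$

Now fix $x\in\mathcal X$, and put $\ell=\log T$. Call unit $i$ *near* if $|u_i|\le\ell$. There are at most $Cm\ell$ near units. Define
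$$
g_i=\begin{cases}\Phi\{\sqrt2(x-y_{i,S})/s_i\},&\text{if $i$ is near},\\ \mathbf 1\{u_i>0\},&\text{otherwise},\end{cases}
\qquad F_S^0=\frac1n\sum_ig_i .
$$
Adding a period changes each near summand by at most $CT^{-1/2}$. Thus $F_S^0$ is $\delta$-stable with $\delta=C\ell/T$.

For near units, $|\widehat g_i-g_i|\le C(\sqrt T|R_{i,S}|+|\widehat\sigma_i-\sigma_i|)$. Together with (B.8) for the other units, the triangle inequality gives
$$
E\|\widehat F_S(x)-F_S^0\|_*\le C\ell/T. \tag{B.9}
$$

Let $v_{i,S}=p^{-2}T^{-1}\sum_{t\in S}E\psi_{it}^2$. Conditionally on $S$, replace the $\psi_{it}$ one at a time by normal variables with the same mean and variance. Since $\Phi$ has a bounded third derivative, each near unit satisfies
$$
\Big|E(g_i\mid S)-\Phi\Big(\frac{u_i}{\sqrt{v_{i,S}+\sigma_i^2/2}}\Big)\Big|\le CT^{-1/2}.
$$
The normal expression is uniformly Lipschitz in $v_{i,S}\ge0$, and $\|v_{i,S}-3\sigma_i^2/2\|_*\le CT^{-1/2}$. Each remaining $g_i$ differs from its term in $H_n(x)$ by at most $e^{-c\ell^2}$. Therefore
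$$
\|E(F_S^0\mid S)-H_n(x)\|_*\le C\ell/T. \tag{B.10}
$$

*Step 2: prove part (i).* Take $x=\tilde q_n$, or take $x=q_n$ under Assumption 4. In either case $|H_n(x)-\tau|=o(r_n)$. Put $f_S=F_S^0-EF_S^0$. By (B.9) and (B.10),
$$
\varepsilon:=\|\widehat F_S(x)-\tau-f_S\|_*=o_p(\Delta+r_n).
$$
If (3) holds, then
$$
\|(f_S)_+\|_*+\beta^2(\Delta+r_n)-2\varepsilon\le\beta^2E^*(f_S)_- .
$$
With probability tending to one, $\beta^2(\Delta+r_n)-2\varepsilon\ge27\delta$. Theorem 2 thus bounds the probability of (3) by $\beta+o(1)$. Applying it to $-f$ bounds the other rejection probability in the same way.

*Step 3: prove $|I_{\mathrm A}|=O_p(T^{-1/2})$ under any dependence.* Assume (2) from now on. If $\widehat F_S(x)-\tau\le-a+A_S$ with $a>0$ and $A_S\ge0$, then (3) holds whenever
$$
2\beta^{-2}\|A_S\|_*+\Delta+r_n\le a. \tag{B.11}
$$

Take $x=q_n-KT^{-1/2}$ with $K\ge3$. By Assumption 3, the fraction of coefficients below $q_n-T^{-1/2}$ is at most $\tau-cT^{-1/2}$. We may therefore use
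$$
a=cT^{-1/2},\qquad A_S=\frac1n\sum_{\theta_i\ge q_n-T^{-1/2}}\widehat g_i .
$$
Each unit in this sum has $-u_i\ge K-2+\sqrt T|\theta_i-q_n|$. By (B.8),
$$
E\|A_S\|_*\le Ce^{-c(K-2)^2}T^{-1/2}+Ce^{-c\sqrt T}.
$$
Hence (B.11) fails with probability at most $Ce^{-c(K-2)^2}+o(1)$. Rejection of $x$ as too small implies rejection of all smaller values. The upper endpoint is treated symmetrically.

*Step 4: prove part (ii).* Write $\rho=\rho_n(D)$ and fix $M>1$. If $M\rho>T^{-1/2}$, Step 3 gives $|I_{\mathrm A}|\le2KM\rho$, except with probability $Ce^{-c(K-2)^2}+o(1)$.

Suppose instead that $M\rho\le T^{-1/2}$. Then $\rho=\sqrt D\,r_n$ and $D\le m$. Take $x=\tilde q_n-M\rho\in\mathcal X$, so that $H_n(x)-\tau\le-cM\rho$.

Integrating one period at a time extends (4) to functions of the whole series $(\psi_{it})_t$. For every $S$, Hoeffding's inequality gives
$$
\sum_i\operatorname{Var}(g_i\mid S)\le C\sum_ie^{-cu_i^2}\le Cm .
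$$
Let $Y=\sum_i\{g_i-E(g_i\mid S)\}$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we find, for $|\lambda|\le1/D$,
$$
E(e^{\lambda Y}\mid S)\le\prod_i\big[E\big(e^{D\lambda\{g_i-E(g_i\mid S)\}}\mid S\big)\big]^{1/D}\le e^{CDm\lambda^2}.
$$
The choices $\lambda=\pm(Dm)^{-1/2}$ are allowed because $D\le m$. They give $(EY^6)^{1/6}\le C\sqrt{Dm}=Cn\rho$.

Combining this with (B.9) and (B.10) yields $E\|\widehat F_S(x)-H_n(x)\|_*\le C\rho$, where $C$ does not depend on $M$. Apply (B.11) with $a=cM\rho$ and $A_S=|\widehat F_S(x)-H_n(x)|$. Since $\Delta+r_n\le2\rho$ eventually, it fails with probability at most $C/M$. The upper endpoint is again symmetric. Taking $M$ and $K$ large proves $|I_{\mathrm A}|=O_p(\rho)$. $\square$

## Appendix C. Proof of Proposition 1

Let $m'=\lfloor m\rfloor$ and $\vartheta\in\{0,a\rho_n(D)\}$. Place one coefficient at $\vartheta$, and $m'$ coefficients at each of $\vartheta\pm1/(2\sqrt T)$. Call these the central units. Place $k-1-m'$ coefficients at $-n$ and the rest at $n$.

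Then $q_n=\vartheta$ and Assumption 3 holds. With a common $\sigma_i$, symmetry gives $|H_n(q_n)-\tau|=O(1/n)=o(r_n)$, so Assumption 4 holds.

Let $Z_{it}=\theta_i+\psi_{it}$, where each error has density $\cos^2(\pi z/2)$ on $[-1,1]$. Divide the central units into $N\le C\max(1,m/D)$ groups of size at most $D$. Within a period, units in the same group share one error. All other errors are independent. Sample means, with the known common $\sigma_i$, satisfy Assumption 1, and the dependence index is at most $D$.

The two models differ by a location shift of $NT$ independent variables. The square root of the error density is Lipschitz with compact support. Hence the squared Hellinger distance between the two data laws is at most
$$
CNTa^2\rho_n(D)^2\le Ca^2 .
$$
Choose $a$ so that their total variation distance is at most $\eta=(1-2\alpha)/2$. Under the first model, $I$ then contains both targets with probability at least $1-2\alpha-\eta-o(1)=\eta-o(1)$. $\square$

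## Appendix D. Supporting Lemmas

**Lemma D.1 (A leave-one-out isoperimetric inequality).** *Let $g$ be a measurable function of independent $X_1,\ldots,X_T$ with values in $(0,1)$. Suppose $g_t$ does not depend on $X_t$ and $|g-g_t|\le\epsilon\min(g,1-g)$ for every $t$, where $\epsilon<1$. Then*
$$
J(Eg)\le E\Big\{J(g)^2+(1-\epsilon)^{-2}\sum_t(g-g_t)^2\Big\}^{1/2}.
$$

*Proof.* Let $E_T$ integrate over $X_T$ alone, and put $\bar g=E_Tg$. By Taylor's theorem and $J''=-1/J$,
$$
\mathcal T:=J(g_T)+J'(g_T)(g-g_T)=J(g)+\frac{(g-g_T)^2}{2J(\xi)}
$$
for some $\xi$ between $g$ and $g_T$. By (B.1),
$$
\begin{aligned}
\mathcal T^2-J(g)^2&=(g-g_T)^2\Big\{\frac{J(g)}{J(\xi)}+\frac{(g-g_T)^2}{4J(\xi)^2}\Big\}\\
&\le(g-g_T)^2\,\frac{1-\epsilon+\pi\epsilon^2/8}{(1-\epsilon)^2}\le\frac{(g-g_T)^2}{(1-\epsilon)^2}.
\end{aligned}
$$
Since $J$ is concave and $g_T$ does not depend on $X_T$,
$$
J(\bar g)\le E_T\mathcal T\le E_T\{J(g)^2+(1-\epsilon)^{-2}(g-g_T)^2\}^{1/2}. \tag{D.1}
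$$
This proves the case $T=1$.

For $T>1$, put $\bar g_t=E_Tg_t$ for $t<T$. Because $\min(u,1-u)$ is concave, $\bar g$ and the $\bar g_t$ satisfy the hypothesis with $T-1$ variables. By induction,
$$
J(Eg)\le E\Big\{J(\bar g)^2+(1-\epsilon)^{-2}\sum_{t<T}[E_T(g-g_t)]^2\Big\}^{1/2}.
$$
Insert (D.1), and move $E_T$ outside the Euclidean norm by Jensen's inequality. $\square$

**Lemma D.2 (Reverse hypercontractivity for subsampling).** *Let $0<p\le2/3$. Let $W_S$ be a statistic that is bounded away from zero and satisfies $W_{S\cup\{t\}}\le(28/27)W_S$ for all $S$, $t$, and data. Then $E\|W_S\|_*^{-1}\le1/EW_S$.*

*Proof.* Let $\varphi(b)=(1-p+pb^6)^{-1/6}$. Then
$$
\varphi''(b)=pb^4(1-p+pb^6)^{-13/6}\{2pb^6-5(1-p)\}.
$$
Since $(28/27)^6<5/4\le5(1-p)/(2p)$, the function $\varphi$ is concave on $[0,28/27]$. For a random variable $b$ in this interval,
$$
E\varphi(b)\le\varphi(Eb)\le(1-p+pEb)^{-1}. \tag{D.2}
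$$

We use induction on $T$. The case $T=0$ is an equality. For $S'\subseteq\{1,\ldots,T-1\}$, put
$$
\overline W_{S'}=(1-p)W_{S'}+pE_TW_{S'\cup\{T\}},\qquad
A_{S'}=\frac{\{(1-p)W_{S'}^6+pW_{S'\cup\{T\}}^6\}^{1/6}}{\overline W_{S'}} .
$$
The statistic $\overline W$ satisfies the hypothesis with $T-1$ observations and has the same mean as $W$. Applying (D.2) to $b=W_{S'\cup\{T\}}/W_{S'}$ gives $E_TA_{S'}^{-1}\le1$.

Let $\nu(S')$ be probability weights proportional to $P(S')\overline W_{S'}^6$. They do not depend on $X_T$. By convexity of $x\mapsto x^{-1/6}$,
$$
\|W_S\|_*^{-1}=\|\overline W_{S'}\|_*^{-1}\Big\{\sum_{S'}\nu(S')A_{S'}^6\Big\}^{-1/6}\le\|\overline W_{S'}\|_*^{-1}\sum_{S'}\nu(S')A_{S'}^{-1}.
$$
Apply $E_T$ and then the induction hypothesis. $\square$

The last lemma is a multivariate version, for fixed displacements, of the counting argument behind Harris's (1965) limit theorem for a tagged particle.

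**Lemma D.3 (Displacement of an order statistic).** *Suppose the coefficients satisfy Assumption 2 and (2) holds. Fix $B$ and $M$. Let $V^0=0,V^1,\ldots,V^B$ be deterministic vectors with*
$$
\sum_iw_iV_i^b=0,\qquad\frac1n\sum_i(V_i^b)^2\le\frac MT,\qquad\max_i|V_i^b|\le T^{-1/3}.
$$
*Suppose $\bar\pi^{-1}\sqrt T\sum_iw_i|V_i^a-V_i^b|\to d_{ab}$ for all $a,b$. Then*
$$
\big(\{(\theta+V^b)_{(k)}-q_n\}/r_n\big)_{b=0}^B\Rightarrow\Gamma,
$$
*where $\Gamma$ is centered Gaussian, $\Gamma_0=0$, and $\operatorname{Var}(\Gamma_a-\Gamma_b)=d_{ab}$.*

*Proof.* The average density is bounded below near $q$, so Chebyshev's inequality gives $q_n-q=O_p(n^{-1/2})$. It therefore suffices to prove the limit conditionally on $q_n=\theta_j=x$, for arbitrary sequences $j$ and $x=q+O(n^{-1/2})$. Under this conditioning, the other coefficients have their product law conditioned on
$$
N:=\#\{i\ne j:\theta_i\le x\}=k-1 .
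$$

*Step 1: remove the conditioning locally.* Put $s=2T^{-1/3}$. Let $\mathcal W$ record the labels and values of the coefficients $\theta_i$, $i\ne j$, that lie in $[x-s,x+s]$. Work under the product law.

A positive fraction of the densities are bounded below on a fixed neighborhood of $q$. Hence $\operatorname{Var}N\asymp n$. Also $k-1-EN=O(\sqrt n)$. Each coefficient falls in the window with probability $O(s)$, so
$$
E(N\mid\mathcal W)=EN+O_p(\sqrt{ns}),\qquad\operatorname{Var}(N\mid\mathcal W)=\operatorname{Var}N+O_p(ns).
$$

Both unconditionally and given $\mathcal W$, the count $N$ is a sum of independent Bernoulli variables. Any such sum with mean $a$ and variance $\sigma^2>0$ satisfies the local limit bound
$$
\sup_{l\in\mathbb Z}\big|\sigma P(N=l)-\phi\{(l-a)/\sigma\}\big|\le C/\sigma
$$
(see Pitman, 1997). Consequently,
$$
\frac{P(N=k-1\mid\mathcal W)}{P(N=k-1)}\to_p1 .
$$
This ratio is the density of the conditioned law of $\mathcal W$ with respect to its unconditioned law. By Scheffé's lemma, their total variation distance tends to zero.

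*Step 2: apply a central limit theorem to crossing counts.* Fix nonzero $v_1,\ldots,v_B$, and put $v_0=0$. Define
$$
A_b=\sum_{i\ne j}\big[\mathbf 1\{\theta_i\le x+v_br_n-V_i^b\}-\mathbf 1\{\theta_i\le x\}\big].
$$
For large $T$, each $A_b$ is a function of $\mathcal W$. Under the conditioning, $(\theta+V^b)_{(k)}\le x+v_br_n$ exactly when $A_b+\mathbf 1\{V_j^b\le v_br_n\}\ge1$. By Step 1, we may compute the limit of $(A_b)$ under the product law.

Lipschitz continuity of the densities and $\sum_i\pi_i(q)V_i^b=0$ give
$$
EA_b=\bar\pi v_b\sqrt m+O(\sqrt{n/T}+n/T+1)=\bar\pi v_b\sqrt m+o(\sqrt m),
$$
$$
\operatorname{Var}(A_a-A_b)=\sum_i\pi_i(q)|V_i^a-V_i^b|+O(\sqrt m)=m\bar\pi^2d_{ab}+o(m).
$$
Here we used $m\to\infty$ and $n/T^{3/2}\to0$. Since $A_0=0$, these variances determine the covariance matrix. The summands are independent and bounded, so the Lindeberg theorem yields
$$
\big(A_b/(\bar\pi\sqrt m)\big)_b\Rightarrow(v_b-\Gamma_b)_b .
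$$
The joint probability of the $B$ events above therefore tends to $P(\Gamma_b\le v_b\text{ for all }b\ge1)$. $\square$
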